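\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\title{The Four Kinds of Fallback Memory\\
and a New Characterization of Multiple Context-Free Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallback automata model how the brain may parse center-embedded sentences: a finite-state reader marks places in the utterance, later returns to the most recent mark, and rereads. They accept exactly the context-free languages. We classify all other restrictions on the order in which marks are retrieved, for nondeterministic automata that may use silent symbols. A \emph{discipline} is any nonempty set of retrieval patterns. It \emph{supports} a language if some automaton for that language can accept each of its strings within the discipline. We prove that every discipline is of one of four kinds. The first supports exactly the regular languages. The second supports $a^nb^n$ and only context-free languages; it supports all of them precisely when every pattern of a stack occurs in it. The third supports the cross-serial language $a^nb^mc^nd^m$ and only multiple context-free languages. The fourth supports every recursively enumerable language. Moreover, the multiple context-free languages are exactly those supported by some discipline that is not Turing-complete.
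\end{abstract}

\section{Introduction}
What kind of memory does syntax need? \citet{Fallback} came to this question while extending a parser made of spiking neurons \citep{Parser} to center-embedded sentences. Their parser keeps the utterance in working memory, and after an embedded clause it goes back and rereads. They abstracted this maneuver as the \emph{fallback automaton}, and proved that it accepts exactly the context-free languages. A device designed for biological plausibility had landed on a level of the Chomsky hierarchy.

That theorem raises two questions. First, was it an accident? The automaton always returns to its most recent mark, and a working memory could be limited in uncountably many other ways. Second, what is the right way to go further? The cross-serial dependencies of Swiss German are not context-free \citep{Shieber}. \citet{Joshi} proposed that human languages are \emph{mildly context-sensitive}: they have limited cross-serial dependencies, the lengths of their sentences have bounded gaps (constant growth), and they can be parsed in polynomial time. The multiple context-free languages have these properties. But some other limit on memory might conceivably give a different or larger class that has them too.

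We answer both questions by treating all limits on the order of retrieval at once. Let the automaton fall back to any of its marks, and draw an arc from each mark to the place where it is retrieved. The arcs of a run form its \emph{pattern}. A \emph{discipline} is the set of patterns that the memory can handle. It is any nonempty set, and it need not even be computable. Our automata are nondeterministic, and their tapes may contain silent symbols, much as syntactic structures contain empty categories. A discipline \emph{supports} a language if some automaton for that language can accept each sentence within the discipline.

It turns out that there are only four kinds of discipline. One that supports anything non-regular supports center-embedding, in the form $a^nb^n$. One that supports anything non-context-free supports the cross-serial language $a^nb^mc^nd^m$. And \emph{a discipline that supports a single language that is not multiple context-free supports every recursively enumerable language.} Since each multiple context-free language is supported by some discipline below this last threshold, we obtain a characterization of these languages that mentions no grammar, tree or numerical bound. We also determine which disciplines give exactly the context-free languages. All of them contain the patterns of a stack.

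The last threshold is the hard one. We are given an arbitrary family of complicated patterns, and must make a finite-state reader compute with them. The reader cannot trace a long path back and forth through the arcs, so it has no direct way to verify that they form a grid. We prove that complicated patterns always contain one of two configurations, \emph{chains} or \emph{corridors}, that can be verified by rereading alone. A chain can carry a Turing machine, and a corridor can carry a counter machine.

\section{Background}
\subsection{The Parser and its Automaton}
The Parser of \citet{Parser} runs in the Assembly Calculus \citep{PNAS}. In the extension of \citet{Fallback}, it recovers its state after an embedded clause by quickly reprocessing the interrupted sentence and skipping the clause it has just parsed. The corresponding automaton can mark a fresh tape position with its state. It can later fall back to the most recent mark, erase it, and reread the tape from there. A \emph{weak} automaton does no computation while rereading. Both versions accept exactly the context-free languages. We need nothing further about the neural implementation.

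\subsection{Mild Context Sensitivity}
In a \emph{multiple context-free grammar} \citep{Seki}, each nonterminal derives tuples of strings, with a fixed number of components called its \emph{fan-out}. The start symbol $S$ has fan-out one. A rule of \emph{rank} $r$ has the form
\[
B_0(\alpha_1,\ldots,\alpha_p)\leftarrow B_1(x_{1,1},\ldots,x_{1,p_1}),\ldots,B_r(x_{r,1},\ldots,x_{r,p_r}),
\]
where the $\alpha_i$ are strings of terminals and variables, and each variable occurs exactly once in $\alpha_1\cdots\alpha_p$. The languages generated are semilinear, hence of constant growth, and can be recognized in polynomial time. For rank two and fan-out $w$ the time is $O(n^{3w})$. They have been characterized by restricted tree-stack automata \citep{Denkinger} and related to non-projective dependency grammar \citep{Kuhlmann}.

We write {\bf REG}, {\bf CFL}, {\bf MCFL} and {\bf RE} for the regular, context-free, multiple context-free and recursively enumerable languages. A context-free language has \emph{finite index} if, in some grammar for it, each string has a derivation with a bounded number of nonterminals in every sentential form. The language of balanced parentheses does not have finite index \citep{Salomaa}.

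\subsection{Treewidth}
We use two standard facts about treewidth; see \citet{HW}.
\begin{itemize}
\item[(F1)] If $G$ has treewidth at most $k$, then for every vertex set $W$ there is a set $X$ of at most $k+1$ vertices such that no component of $G-X$ contains more than half of $W$.
\item[(F2)] If the treewidth of $G$ is large enough in terms of $k$, there is a vertex set $W$ such that, whenever $|X|<k$, some component of $G-X$ contains more than half of $W$. In particular $|W|\ge k$.
\end{itemize}

\citet{MP} explained the good behavior of many automata with storage by the bounded treewidth of their runs. \citet{Aiswarya} proved that the string languages of systems definable in monadic second-order logic (MSO), with runs of bounded special treewidth, are exactly {\bf MCFL}. Our upper bound {\bf MCFL} is an instance of their theorem, and the method of Lemma 3 below is standard. In the other direction, \citet{Seese} used grid minors to prove undecidability on classes of unbounded treewidth. That argument has the full power of MSO available to verify the grid, and our automata do not.

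Our chains are the analogue, for matchings, of the long paths that \citet{JOP} studied in permutation classes. The plan of playing such layered patterns against a highly linked set also appears in \citet{DMT}, in work on well-quasi-orders.

\section{Disciplines}
\head{Definition} A \emph{fallback automaton (FBA)} $A$ has a finite tape alphabet $\Gamma$, a \emph{pronunciation} map $h:\Gamma\to\Sigma\cup\{\epsilon\}$, a finite set of states with initial and accepting subsets, and a nondeterministic transition relation. Symbols pronounced $\epsilon$ are \emph{silent}. Each tape position has a type: it is fresh, seen, or marked with a state. Initially all positions are fresh and the head is on the first. The first fresh position is the \emph{frontier}. At each step the automaton reads the symbol and type under the head, changes state, and moves as follows.
\begin{itemize}
\item At the frontier it may \emph{pass}, making the position seen, or \emph{mark} the position with its state. It then moves right.
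\item At the frontier $j$ it may instead \emph{fall back} to any marked position $i$. This draws the \emph{arc} $(i,j)$. It reads position $i$, which becomes seen, and rereads the tape up to $j$, changing nothing but its state. Back at $j$, it must pass.
\item While rereading, it may \emph{skip} from the left end of an arc drawn by an earlier fallback to the right end of that arc.
\end{itemize}
A run is accepting if the head leaves the right end of the tape in an accepting state and no marks remain. The language $L(A)$ consists of the pronunciations of the accepted tapes.

\medskip
An automaton that rejects whenever it rereads a marked position can only fall back to its most recent mark, as in the original model. Skipping is what the Parser does with a finished clause. Our constructions use it only in Lemma 9.

A \emph{diagram} is a finite sequence of positions with a set of arcs, no two of which share an end. Deleting the unmatched positions leaves its \emph{pattern}. Arcs $(i,j)$ and $(i',j')$ with $i<i'<j$ \emph{cross} if $j<j'$, and \emph{nest} otherwise. The patterns of a stack are the noncrossing ones.

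\head{Definition} A \emph{discipline} $D$ is a nonempty set of patterns. It \emph{supports} $L$ if there is an FBA $A$ with $L(A)=L$ such that every string of $L$ has an accepting run whose pattern is in $D$. The class of languages supported by $D$ is $\LL(D)$. We call $D$ \emph{Turing-complete} if $\LL(D)={\bf RE}$.

\medskip
Thus the automaton decides what is grammatical, and the discipline is a resource that must suffice for every sentence. A pattern \emph{occurs} in $D$ if it can be obtained from a member of $D$ by deleting arcs. A diagram occurs in $D$ if its pattern does.

Three parameters of a diagram will matter.
\begin{itemize}
\item Its \emph{depth} is the largest number of arcs with exactly one end in a prefix. This is the number of marks held at once.
\item Its \emph{crossing} is the largest $t$ for which there are disjoint intervals $I_1<I_2<I_3<I_4$ with $t$ arcs between $I_1$ and $I_3$ and $t$ arcs between $I_2$ and $I_4$. It is zero if no two arcs cross.
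\item Its \emph{treewidth} is that of the graph whose edges are the arcs and the \emph{steps} between consecutive positions.
\end{itemize}
Deleting arcs increases none of the three. Inserting unmatched positions preserves depth and crossing, and cannot raise the treewidth $k$ above $\max(k,2)$. Bounded depth implies bounded crossing and bounded treewidth.

\section{The Classification}
Every discipline falls under exactly one of the following cases.

\head{Theorem 1} Let $D$ be a discipline.
\begin{itemize}
\item[(a)] If $D$ has bounded depth, then $\LL(D)={\bf REG}$.
\item[(b)] If $D$ has unbounded depth, bounded crossing and bounded treewidth, then $\{a^nb^n:n\ge0\}\in\LL(D)\subseteq{\bf CFL}$. If every noncrossing pattern occurs in such a $D$, then $\LL(D)={\bf CFL}$. Otherwise all languages in $\LL(D)$ have finite index.
\item[(c)] If $D$ has unbounded crossing and bounded treewidth, then $\{a^nb^mc^nd^m:n,m\ge0\}\in\LL(D)\subseteq{\bf MCFL}$. The grammars can be taken of rank two, with fan-out bounded in terms of $D$.
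\item[(d)] If $D$ has unbounded treewidth, then $\LL(D)={\bf RE}$.
\end{itemize}

\head{Theorem 2} A language is multiple context-free if and only if it is supported by a discipline that is not Turing-complete.

\medskip
In particular, the following are equivalent for a discipline: all its languages have constant growth; all can be recognized in polynomial time; all are decidable; all are multiple context-free. Indeed, all four statements hold in cases (a)--(c) and fail in case (d).

\head{Proof outline} A run of bounded treewidth can be assembled from pieces, each consisting of a few intervals with a few dangling arcs. The logical types of the pieces are the nonterminals of a grammar. If the crossing is bounded too, we show that single intervals suffice, so the grammar is context-free. If some stack pattern is also missing, the assembly can be rearranged to give finite index.

For (d), we take a limit of patterns of growing treewidth, and join two places in the limit when arcs run arbitrarily close to both. An infinite component of this graph yields chains: long sequences of intervals, each wired to the next by many parallel arcs. Suppose all components are finite. If each could be cut off from its surroundings by boundedly many vertices, compactness would contradict (F2). So many disjoint paths escape from some component. Concentric neighborhoods of that component are the levels of a corridor.

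The automaton verifies either configuration by comparing pairs of arcs, which it can do because rereading shows which marks are still there. In a chain, successive intervals hold successive configurations of a Turing machine. In a corridor the paths may wander back and forth, and the automaton does not keep track of which is which. It sends flow along them, and the net flow between two levels is the value of a counter.

For Theorem 2, the automaton guesses a walk on a derivation tree and joins successive visits to a node by arcs. Skipping lets it check that the walk really lies on a tree. Complete proofs are in the Appendix.

\section{Discussion}
The theorem of \citet{Fallback} was no accident. Every discipline of the second kind stays within {\bf CFL}, and the disciplines that give exactly {\bf CFL} are those of that kind in which all stack patterns occur. \citet{Chomsky} showed that self-embedding is what takes context-free grammars beyond finite state. For disciplines, cross-serial dependency plays the same role at the next level. Beyond that, either constant growth or polynomial parsing already forces multiple context-free grammars.

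The features of the model matter. Rereading adds no power under the stack discipline, but the classification needs it. With all patterns allowed, weak automata hold only a multiset of marks, and so are vector addition systems. Their languages are decidable \citep{Mayr} and need not be semilinear \citep{HP}. Silent symbols are needed to reach {\bf RE}, since without them every accepted language is in NP. They are not the cause of the loss of semilinearity, however. In case (d), the tapes accepted within $D$ by our automaton for $\{a^{2^n}\}$ already form a language that is not semilinear.

These are results about automata. We have not implemented retrieval of older marks in neurons, and it would be interesting to see which patterns such an implementation can handle. We also leave a mathematical question open. Given finitely many forbidden patterns, can one decide the kind of the discipline that they define?

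\section{Appendix}
\subsection{Two Preliminaries}
\head{Lemma 1} Adding to $D$ all patterns that occur in it does not change $\LL(D)$.

\head{Proof} Given $A$, add two silent symbols $\langle$ and $\rangle$. The new automaton marks every $\langle$, and at every $\rangle$ it falls back to some $\langle$. It keeps the simulated state of $A$ unchanged on these symbols and during these fallbacks. It rejects if a fallback of $A$ lands on a $\langle$. Its accepting runs are those of $A$ with arbitrary extra arcs inserted. The language is unchanged, and a run whose pattern occurs in $D$ can be completed to one whose pattern is in $D$. $\square$

\medskip
From now on, $D$ is closed under deleting arcs.

\head{Lemma 2} Let each tape symbol declare its position to be a left end, a right end, or unmatched. An FBA can enforce these declarations together with any finite list of conditions of the following forms on the tape $x$ and its arcs.
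\begin{itemize}
\item[(T1)] The tape belongs to a given regular language.
\item[(T2)] For every arc $(i,j)$, the factor $x_i\cdots x_j$ belongs to a given regular language.
\item[(T3)] Any two arcs $(i,j),(i',j')$ with $i<i'<j$ and with $x_i\cdots x_{i'}$ in a given regular language must cross. The same is possible with ``nest'' in place of ``cross.''
\end{itemize}
That is, the tapes and diagrams of its accepting runs are exactly those satisfying the conditions.

\head{Proof} Mark at left ends and fall back at right ends. Check (T1) at the frontier and (T2) while rereading. For (T3), when the automaton rereads from $i$ to $j$, position $i'$ is still marked exactly if $j'>j$. $\square$

\subsection{Bounded Treewidth}
A \emph{hierarchy} on a nonempty set of positions is a binary tree of subsets. The root is the whole set, the leaves are singletons, and each inner node is the disjoint union of its two children. An arc \emph{leaves} a node if exactly one of its ends is in the node. The hierarchy has \emph{width} at most $w$ if every node is a union of at most $w$ intervals and is left by at most $w$ arcs. In an \emph{interval hierarchy} every node is an interval.

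The \emph{Strahler number} of a leaf is $0$. That of an inner node is the maximum over its children, plus one if the two are equal. Joining a list of hierarchies one at a time raises their largest Strahler number by at most one.

\head{Lemma 3} Suppose every nonempty string of $L(A)$ has an accepting run with a hierarchy of width at most $w$. Then $L(A)$ has a grammar of rank two and fan-out at most $w$. If these are interval hierarchies, $L(A)$ is context-free. If in addition their Strahler numbers are bounded, it has finite index. If every inner node is a prefix formed by adding its last position, $L(A)$ is regular.

\head{Proof} An MSO sentence $\varphi$ over the order, the arcs and the tape symbols says that a labeled diagram comes from an accepting run. It guesses the states at the frontier and the marks. For each arc $(i,j)$ it asserts that there are sets of positions encoding the states of the rereading, which visits each position at most once. During this rereading, a position between $i$ and $j$ is marked exactly if it is the left end of an arc ending after $j$.

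A \emph{piece} is a tuple of at most $w$ nonempty strings over $\Gamma$, with disjoint arcs among its positions and at most $w$ numbered unmatched positions. We view it as a structure with predicates for its strings and its numbered positions. A \emph{gluing} of two pieces concatenates their strings into a new tuple, using each once, joins some numbered positions by arcs, and renumbers the rest. There are finitely many gluings, and each is a disjoint union followed by a quantifier-free redefinition.

Two pieces have the same \emph{type} if they satisfy the same MSO sentences up to the quantifier rank of $\varphi$. There are finitely many types. By the composition theorem for MSO \citep{CE}, the type of a glued piece is determined by the gluing and the types of its arguments. Take the types as nonterminals and the gluings as rules. A one-position piece gives a terminal rule producing its pronunciation. The start symbol derives the types of one-string pieces that have no numbered positions and satisfy $\varphi$.

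By induction, every derivation builds a piece of the stated type, so the grammar generates only strings of $L(A)$. The given hierarchies supply derivations of all its nonempty strings, and $\epsilon$ can be added separately.

For interval hierarchies use only one-string pieces, which gives a context-free grammar. A derivation tree of Strahler number $s$ can be expanded with at most $s+1$ nonterminals at a time, by finishing the child of smaller number first. In the last case of the lemma, use only gluings that append one position. The grammar is then left-linear. $\square$

\head{Lemma 4} For all $k,t\ge1$ there is $B$ such that every nonempty diagram of treewidth at most $k$ and crossing less than $t$ has an interval hierarchy of width at most $B$.

\head{Proof} Put $c=t(k+2)^2+k+1$ and $B=2(k+3)c$. It suffices to split any interval $I$, of length at least two and left by at most $B$ arcs, into two intervals each left by at most $B$ arcs. If fewer than $B$ arcs leave $I$, split off its last position.

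Otherwise let $W$ consist of the $B$ ends in $I$ of the leaving arcs, and take $X$ from (F1). The set $I\setminus X$ consists of at most $k+2$ maximal intervals, called \emph{segments}. Two segments are \emph{tied} if at least $t$ arcs join them, and a \emph{cluster} is a connected component under ties. A cluster lies in one component of the graph minus $X$, so it contains at most $B/2$ points of $W$.

Call a segment \emph{loaded} if it contains at least $c$ points of $W$. The unloaded segments and $X$ together contain fewer than $B/2$ such points. Hence there are loaded segments $P<Q$ in different clusters. A loaded segment sends at least $t$ arcs out of $I$ on the same side. So no tie passes over a loaded segment, as this would give crossing $t$.

Let $R$ be the rightmost segment of the cluster of $P$. Then $R<Q$, since no tie passes over $Q$. We claim that no tie joins segments $Y\le R<Z$. If one did, neither $Z$ nor $Y$ would be in the cluster of $P$. The tie cannot pass over $P$, so $P<Y<R$. The cluster of $P$ then has a tie between segments $Y'<Y<Z'\le R$. The segments $Y'<Y<Z'<Z$ give crossing $t$, a contradiction.

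Split $I$ just after $R$. An arc between the two parts has an end in $X$ or joins untied segments, so there are at most $c$ such arcs. Each part misses at least $c$ points of $W$, those in $P$ or those in $Q$. So at most $B$ arcs leave each part. $\square$

\medskip
Let $T_0$ be the empty pattern, and let $T_{g+1}$ consist of one arc over two consecutive copies of $T_g$. Every noncrossing pattern is contained in some $T_g$. The \emph{height} of an interval is the largest $g$ such that the arcs inside it contain $T_g$.

\head{Lemma 5} In an interval hierarchy of width at most $B$, every node $I$ of height $g$ has an interval hierarchy of width at most $3B$ and Strahler number at most $2g+1$.

\head{Proof} We use induction on $g$. If $g=0$, no arc lies inside $I$, and we add its positions from left to right.

Let $g\ge1$. A \emph{core} is a minimal node of height $g$ in the subtree of $I$. A node containing no core has smaller height, so induction applies to it. A node containing exactly one core is assembled, in the given hierarchy, by joining nodes of smaller height one at a time. It therefore has a suitable hierarchy with Strahler number at most $2g$.

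The maximal nodes containing at most one core partition $I$. Join them from left to right. A boundary between two of them separates the children of a node $J$ that contains at least two cores. No arc inside $I$ passes over all of $J$, since $I$ does not contain $T_{g+1}$. So an arc inside $I$ that passes over this boundary leaves a child of $J$, and there are at most $2B$ such arcs. Counting also the arcs that leave $I$, at most $3B$ arcs leave each new node. $\square$

\head{Proof of Theorem 1(a)--(c)} Under bounded depth, the prefixes form a hierarchy of bounded width, and Lemma 3 gives regular languages. Regular languages need no arcs. This proves (a).

Suppose a run has treewidth at most $k$. Take a rooted binary tree decomposition in which each position is assigned to its own leaf. Consider the positions assigned below a tree node. Every edge leaving this set has an end in the bag of that node. Degrees are at most three, so at most $3(k+1)$ steps and arcs leave the set. These sets give a hierarchy of width at most $3k+4$, and Lemma 3 gives the upper bound in (c). Lemmas 3 and 4 give the upper bound in (b). If some noncrossing pattern does not occur, heights are bounded, and Lemmas 3 and 5 give finite index.

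If all noncrossing patterns occur, we can simulate any pushdown automaton that accepts with empty stack. The tape lists its transitions, marks are pushes, and fallbacks to the most recent mark are pops.

Finally, an FBA accepts $a^nb^n$ by marking each $a$ and falling back at each $b$. Unbounded depth supplies a pattern for every $n$. Likewise it accepts $a^nb^mc^nd^m$ by falling back from each $c$ to an $a$ and from each $d$ to a $b$. Unbounded crossing supplies the patterns. $\square$

\subsection{Chains and Corridors}
\head{Definition} A \emph{chain} of size $n$ is a pattern divided into intervals $X_0,\ldots,X_n$, its \emph{cells}, which may appear in any order. Its arcs are $e_{s,a}$ for $1\le s,a\le n$, where $e_{s,a}$ joins $X_{s-1}$ to $X_s$. Within each cell the ends are sorted by the index $a$, either rightward or leftward.

\head{Definition} A \emph{shape} is a connected graph $H$ on $\{1,\ldots,m\}$ with a direction, rightward or leftward, for each vertex. A \emph{corridor} of this shape and of size $n$ is a diagram divided into $m$ consecutive intervals, its \emph{tracks}. Each track is divided into $n$ nonempty intervals, its \emph{cells}, numbered $1,\ldots,n$ in the direction of the track. The \emph{level} of a position is the number of its cell. We require:
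\begin{itemize}
\item[(C1)] The levels of the two ends of an arc differ by at most one.
\item[(C2)] An arc joins distinct tracks $u,v$ only if $uv$ is an edge of $H$. For every edge $uv$ and level $s$, some arc joins cell $s$ of track $u$ to cell $s$ of track $v$.
\item[(C3)] There are $n$ vertex-disjoint paths from level $1$ to level $n$, made of arcs and of steps inside tracks.
\end{itemize}

\head{Lemma 6} If $D$ has unbounded treewidth, then arbitrarily large chains occur in $D$, or arbitrarily large corridors of one fixed shape occur in $D$.

\head{Note} Corridors cannot be omitted. A chain of size $n$ has crossing at least $\lfloor n/2\rfloor$, as one sees by halving $X_1$. But \citet{HIMW} construct circular drawings of unbounded treewidth whose crossing graphs are $2$-degenerate. Splitting their vertices into consecutive positions, without creating crossings, gives patterns of unbounded treewidth and crossing at most two.

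\head{Proof} For each $k$ choose $M_k\in D$ with a set $W_k$ as in (F2). Fix a nonprincipal ultrafilter on the positive integers; ``almost all $k$'' refers to it. Let $M$ be the ultraproduct of the $M_k$. By {\L}o\'s's theorem, a first-order statement about finitely many points holds in $M$ exactly if it holds in almost all $M_k$. Thus $M$ is a discrete linear order with endpoints, perfectly matched by arcs. Every nonempty definable subset has a least and a greatest element. Every finite set of arcs of $M$ forms a pattern in $D$.

\medskip\noindent\emph{Sites.} A \emph{gap} is a partition $(L,R)$ of $M$ into a nonempty initial segment with no greatest element and a final segment, which then has no least element. A \emph{site} is a point or a gap. In this proof an \emph{interval} is a set $[a,b]$ with $a,b\in M$. It contains the gap $(L,R)$ if $a\in L$ and $b\in R$. Distinct sites lie in disjoint intervals. A \emph{neighborhood} of a finite set of sites is a finite union of intervals containing it. Choosing representatives of its endpoints, a neighborhood $N$ gives a subset $N^k$ of almost every $M_k$.

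We need the following compactness property: \emph{every family of intervals covering all sites has a finite subfamily covering all points.} Suppose not, and let $L$ be the set of points $p$ such that $[\min M,p]$ is covered by finitely many members. Then $L$ is a nonempty proper initial segment with no greatest element, so it defines a gap. An interval of the family containing this gap extends a finite cover beyond $L$, a contradiction.

Two distinct sites are \emph{joined} if, for any intervals containing them, some arc has one end in each. A point is joined only to its partner. So each component of the graph of joined sites is a pair of points or consists of gaps.

A gap $(L,R)$ has two \emph{sides}. The \emph{tails} of its left side are the sets $\{p\in L:p\ge a\}$ with $a\in L$. The tails of its right side are defined symmetrically. Any finite set of points can be avoided by shrinking a tail. Two distinct sides are \emph{joined} if every tail of one has an arc to every tail of the other.

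\medskip\noindent\emph{Claim: if gaps $x,y$ are joined, each side of $x$ is joined to some side of $y$.} By symmetry consider the left side of $x=(L,R)$. If the claim fails, there are $a\in L$ and an interval $J$ containing $y$ such that no point of $L$ from $a$ onward has its partner in $J$. Let $z$ be the least point $z\ge a$ with partner in $J$. It exists because $x$ and $y$ are joined and the condition is definable. Then $z\in R$, so its predecessor $z'$ is in $R$ too. The interval $[a,z']$ contains $x$ and has no arc to $J$, a contradiction.

\medskip\noindent\emph{Case 1: some component is infinite.} By K\"onig's lemma it contains an infinite simple path or a gap of infinite degree.

Given a path $x_0,x_1,\ldots$, the claim gives a side of each $x_s$ such that consecutive sides are joined. Fix $n$ and choose disjoint tails $X_0,\ldots,X_n$ of the first $n+1$ sides. In round $a=1,\ldots,n$, choose for each $1\le s\le n$ an arc $e_{s,a}$ between the current tails at $x_{s-1}$ and $x_s$. Then shrink all tails to exclude the chosen points. Within $X_s$, ends chosen in later rounds are closer to $x_s$. So the chosen arcs form a chain of size $n$.

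Suppose instead that $x$ is joined to infinitely many gaps. Take any finite number of them, all before $x$ or all after $x$, and disjoint intervals around them and $x$. By the claim, every left tail of $x$ has an arc to each of the other intervals. Choose one arc to each, in any desired order, with ends successively closer to $x$. In this way we obtain every pattern in which all left ends precede all right ends. These include chains of every size, namely those whose even cells precede their odd cells.

\medskip\noindent\emph{Case 2: all components are finite.} Each component $F$ has a neighborhood $U_F$ such that $U_F^k$ contains at most half of $W_k$ for almost all $k$. To see this, cut $M_k$ into $4|F|$ intervals, each with at most $|W_k|/(4|F|)+1$ points of $W_k$. These induce a partition of $M$ into intervals. Take those that contain a site of $F$, and recall that $|W_k|\ge k$.

Call $F$ \emph{sealed} if there are a neighborhood $V_F\subseteq U_F$ of $F$ and an integer $c$ such that, for almost all $k$, some set of at most $c$ vertices meets every path from $V_F^k$ to the complement of $U_F^k$. A pair of points is sealed, with $V_F=F$.

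Not every component is sealed. Otherwise finitely many of the $V_F$ would cover $M$, and hence almost every $M_k$. The union $X$ of their separators has size bounded independently of $k$. Every component of the graph of $M_k$ minus $X$ meets some $V_F^k$, and so lies inside $U_F^k$. For large $k$ this contradicts the choice of $W_k$.

Fix an unsealed component $F$. It consists of gaps. We choose neighborhoods $U_F\supseteq N_0\supseteq N_1\supseteq\cdots$, each consisting of disjoint intervals, one around each gap of $F$. Each $N_s$ is then the union of one tail of each of the $2|F|$ sides. Take $N_0$ so small that it has no arc between the tails of two distinct sides that are not joined. Given $N_s$, choose $N_{s+1}$ so that:
\begin{itemize}
\item[(i)] its intervals avoid the endpoints of the intervals of $N_s$;
\item[(ii)] every arc with an end in $N_{s+1}$ has its other end in $N_s$;
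\item[(iii)] for each joined pair of sides, some arc between their tails has both ends in $N_s\setminus N_{s+1}$.
\end{itemize}
For (i) and (iii) we only need to avoid finitely many points. For (ii), note that a site outside $N_s$ is joined to no member of $F$. So it lies in an interval that has no arc to some neighborhood of $F$. By compactness, finitely many of these intervals cover the complement of $N_s$. Take $N_{s+1}$ inside the corresponding neighborhoods.

Fix $n$. The set $N_1\setminus N_{n+1}$ consists of $2|F|$ intervals, one for each side. These are the tracks, directed toward their gaps. Give level $s$ to the points of $N_s\setminus N_{s+1}$. By (i) the cells are nonempty, and no step joins two tracks. By (i) and (ii), every neighbor of a point of $N_{s+1}$ lies in $N_s$. These facts, property (iii), and the property of $N_0$ are first-order statements about finitely many endpoints. So they hold in almost all $M_k$.

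Since $F$ is unsealed, Menger's theorem gives, in almost all $M_k$, at least $2|F|n$ disjoint paths from $N_{n+1}^k$ to the complement of $U_F^k$. On each path, take the part after its last visit to $N_{n+1}^k$ and before its next exit from $N_1^k$. This part runs within the tracks from level $n$ to level $1$. It changes tracks only along arcs between joined sides, so it stays within one component of the graph of joined sides. Some such component $H$ carries at least $n$ of the paths. Its tracks, with the arcs that have both ends in them, form a corridor of size $n$. There are finitely many choices of $H$, so one shape occurs for infinitely many $n$. $\square$

\subsection{Computing in a Chain}
In this subsection and the next, the automaton must reject strings outside the language on \emph{all} patterns, and not only on the intended ones.

\head{Lemma 7} If arbitrarily large chains occur in $D$, then $\LL(D)={\bf RE}$.

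\head{Proof} Every $L(A)$ is recursively enumerable. Conversely, let $L$ be accepted by a one-tape Turing machine that idles once it accepts. Write configurations as strings padded with blanks, with the state attached to the scanned letter. Pairs of successive configurations of equal length, read letter by letter in parallel, form a regular language.

The tape of our FBA is divided into cells, each with a direction. Every position is an end of an arc, is either \emph{incoming} or \emph{outgoing}, and carries a configuration letter. The incoming positions of a cell, if any, form a \emph{port}, and so do the outgoing ones. A position has flags saying whether it is first and whether it is last in its port, in the direction of the cell. It also records a \emph{far direction}. All this is written in the tape symbols. Using Lemma 2, we enforce the following.
\begin{enumerate}
\item Read in its direction, each cell has one of three forms. A \emph{start} cell has only outgoing positions, spelling an initial configuration. A \emph{stop} cell has only incoming positions, spelling an accepting configuration. A \emph{step} cell is a sequence of pairs, each with one incoming and one outgoing position in either order, and its outgoing string is a successor configuration of its incoming string.
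\item There is exactly one start cell, and it is directed rightward. The letters of the machine's input in that cell are pronounced, and all else is silent.
\item The flags are correct. The positions of a port are all left ends or all right ends, and they record the same far direction.
\item Every arc joins an incoming and an outgoing position in different cells, with equal letters and equal flags. The far direction at each end is the direction of the cell at the other end.
\item Two arcs with left ends in the same port cross if the direction of that cell equals the far direction, and nest otherwise.
\end{enumerate}

We claim that the arcs match ports to ports, preserving the order in which they are read. Sort the arcs into four classes, according to whether the right end is incoming and to the direction of its cell. All arcs at a port are in the same class. Fix a class whose right cells are directed rightward; the other case is symmetric. Its right ports lie in distinct cells, so we can number them from left to right.

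For a left port $P$ of the class, let $f(P)$ and $g(P)$ be the numbers of the ports reached from its first and last positions. Since arcs preserve flags, $f$ and $g$ are both bijections from the left ports to the right ports. By condition 5, as we read $P$ in its direction, the right ends of its arcs move rightward. Hence $f(P)\le g(P)$. The sums of $f$ and $g$ are equal, so $f=g$. Thus all arcs of $P$ end in port $f(P)$, in the correct order. That port receives no other arcs, because $f$ is injective. This proves the claim.

Now follow outgoing ports from the start cell. No cell is entered twice, since each has at most one incoming port and the start cell has none. So we reach a stop cell, and the strings met on the way form an accepting computation. The pronounced string is therefore in $L$.

Conversely, let $w\in L$. For all large $n$, it has an accepting computation of $n$ configurations of length $n$. Take a chain of such a size in $D$. Direct each cell by increasing $a$, after reversing the index $a$ if needed to make $X_0$ rightward. Let $e_{s,a}$ be outgoing in $X_{s-1}$ and carry letter $a$ of configuration $s$. All five conditions hold. $\square$

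\subsection{Computing in a Corridor}
\head{Lemma 8} If arbitrarily large corridors of one shape occur in $D$, then $\LL(D)={\bf RE}$.

\head{Proof} Every $L\in{\bf RE}$ is accepted by a finite automaton with one-way input and two nonnegative counters \citep{Minsky}. Each transition reads a letter, increments a counter, decrements a counter, tests a counter for zero, or idles. We may assume that the machine empties its counters before accepting, and can then idle.

It is convenient to let counters range over all integers. Add a third counter $y$, and after every decrement of an original counter $z$ insert the following routine: move any number of units from $z$ to $y$, test $z=0$, move any number of units back, and test $y=0$. The routine can be completed exactly if $z\ge0$, and it restores both values. Hence any path of transitions from an initial to an accepting state whose zero tests are correct over the integers reads a string of $L$. Every string of $L$ has such a path on which all counters stay nonnegative and end at zero.

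Let $H$ be the graph of the shape. Reversing all levels if needed, assume that track $1$ is directed rightward. The tape symbols record tracks, cell boundaries, and levels modulo $3$. Each cell has a \emph{label} $(\tau,u)$, where $\tau$ is a transition and $u$ is a track. Some arcs between distinct tracks are declared \emph{rungs}. For each counter, every arc and every step inside a track carries a flow in $\{-1,0,1\}$. All data about an edge, including the tracks of its ends, are written at both ends.

Call two arcs between the same two distinct tracks \emph{parallel} if their ends come in the same order on both, each track being read in its direction. This means that they cross if the two directions agree, and nest otherwise. Using Lemma 2, we enforce consistency of the recorded data and the following conditions.
\begin{enumerate}
\item The tape consists of the tracks in order, each a nonempty sequence of nonempty cells. An arc inside a track passes over at most one cell boundary. Arcs join distinct tracks only along edges of $H$.
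\item For each edge $uv$ of $H$, each cell of tracks $u$ and $v$ contains exactly one end of a rung between these tracks. Any two such rungs are parallel. The two cells of a rung have the same label.
\item Every other arc between distinct tracks records a residue $r$ modulo $3$, different from the residues of both its ends. It is parallel to every rung between the same tracks whose left end has residue $r$.
\item The transitions along track $1$ form a path from an initial to an accepting state. If a cell of track $1$ has a transition that reads a letter, its first position is pronounced as that letter. All else is silent.
\item For each counter $z$, the net outflow at every position is zero, with one exception. In a cell of track $u$ with label $(\tau,u)$, where $\tau$ increments or decrements $z$, exactly one position has net outflow $+1$ or $-1$ respectively.
\item If the transition of a cell tests $z$, no edge with an end in that cell carries flow of $z$.
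\end{enumerate}

Consider any accepting run. By condition 2, the rungs give an order-preserving bijection between the cells of tracks adjacent in $H$. Since $H$ is connected, all tracks have the same number of cells, rungs join equal levels, and the label depends only on the level. Let $\tau_s$ be the transition of level $s$.

No edge joins levels that differ by two or more. Inside a track this follows from condition 1. For an arc as in condition 3, some level strictly between its ends would have residue $r$. The rung at that level would precede the arc on one track and follow it on the other, so the two would not be parallel.

Sum the net outflows of $z$ over all positions of level at most $s$. By condition 5, the sum is the value of $z$ after $\tau_1,\ldots,\tau_s$. It is also the net flow from level $s$ to level $s+1$, which is zero by condition 6 if $\tau_s$ tests $z$. So all zero tests are correct, and the pronounced string is in $L$.

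Conversely, let $w\in L$. Take an accepting computation whose counters stay nonnegative and end at zero. Pad it with idle transitions to $\tau_1,\ldots,\tau_n$, where $n$ is the size of a corridor that occurs in $D$. Use the positions of this corridor as the tape, and give level $s$ the transition $\tau_s$. Choose rungs by (C2). By (C1), each other arc between tracks has a residue avoided by both its ends, and it is parallel to all rungs of that residue. So conditions 1--4 can be met.

Match each increment $\tau_s$ with a later decrement $\tau_{s'}$ of the same counter, as parentheses are matched. That counter is not tested between them. On the $s$-th path of (C3), take the first visit to level $s'$ and the last visit to level $s$ before it. Send one unit of flow along the part between these visits, which stays within levels $s$ to $s'$. The paths are disjoint, so all flows lie in $\{-1,0,1\}$. Each level contains at most one source or sink, and we let its label name the track where it lies. Conditions 5 and 6 now hold. $\square$

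\medskip
Lemmas 6, 7 and 8 prove Theorem 1(d).

\subsection{Every Multiple Context-Free Language}
\head{Lemma 9} Every multiple context-free language is supported by a discipline of bounded treewidth.

\head{Proof} We may assume that in each rule the variables $x_{b,1},x_{b,2},\ldots$ of each $B_b$ occur in this order in $\alpha_1\cdots\alpha_p$ \citep{Kracht}. By copying nonterminals, we may also assume that those on each right side are distinct and that $S$ is on no right side.

Cut the components $\alpha_1,\ldots,\alpha_p$ of a rule at the variables. This leaves a sequence of possibly empty terminal strings, the \emph{slots} of the rule. A \emph{block} consists of a silent entry symbol, the letters of a slot, and a silent exit symbol, all tagged with the rule and the slot. The automaton enforces the following.
\begin{enumerate}
\item The tape is a sequence of blocks. It begins with the first slot of a rule for $S$ and ends with the last slot of a rule for $S$. Two adjacent blocks have one of two forms. Either a slot followed in its rule by a variable $x_{b,i}$ comes just before the first slot of component $i$ of a rule for $B_b$, or the last slot of such a component comes just before a slot preceded in its rule by $x_{b,i}$.
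\item Every arc leads from the exit of a block to the entry of a block for the next slot of the same rule. Every exit of a non-final slot of a rule is a left end, and every entry of a non-initial slot is a right end. The arcs thus partition the blocks into \emph{nodes}, each consisting of the slots of one rule in order.
\item There is at least one block under each arc, and the first and last such blocks belong to the same node.
\end{enumerate}
Lemma 2 covers the first two conditions. For the third, after falling back the automaton steps into the next block and walks to its exit. It then repeatedly skips to the next block of that node and walks to its exit. It continues the run only if it reaches an exit immediately before the frontier.

Consider an accepting run, a node $u$, and a variable $x_{b,i}$ of its rule. Apply condition 3 to the arc of $u$ that passes over this variable. By condition 1, the first and last blocks under it are the first and last slots of component $i$ of one node $v$, whose rule is for $B_b$. Say that $v$ \emph{fills} $x_{b,i}$.

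If $v$ has a component $i+1$, apply condition 3 to the arc of $v$ between components $i$ and $i+1$. The first block under it belongs to $u$, so the last does too. By condition 1 and the distinctness of the nonterminals, this last block is the slot followed by $x_{b,i+1}$. So $v$ fills $x_{b,i+1}$ as well. Thus a single node fills all the variables of $B_b$, and we call it the $b$-th child of $u$.

Every node except the one that begins the tape has a block just before its first block. By condition 1, it is therefore a child of exactly one node, which begins earlier. So the nodes form a derivation tree. Only its root has a rule for $S$, so the root spans the whole tape. By induction from the leaves, the tape from the first to the last slot of each component is pronounced as the string derived for that component. Hence the pronounced string is in the language.

Conversely, list the slots of any derivation tree in the order of its yield, and join successive slots of each node. Conditions 1 and 2 hold by the normal form. Condition 3 holds because the first and last blocks under an arc both belong to one child of its node, or both to its parent. Give each node a bag containing its own blocks and those of its parent. This is a tree decomposition of width bounded in terms of the grammar. The patterns of these runs, together with the empty pattern, form the required discipline. $\square$

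\head{Proof of Theorem 2} By Theorem 1, a discipline fails to be Turing-complete exactly when it has bounded treewidth, and it then supports only multiple context-free languages. Lemma 9 gives the converse. $\square$

\end{document}
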